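\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}

\title{Limits of Calibrated Exploration for Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\def\E{\mathbb{E}}
\def\cX{\mathcal{X}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Chaining-UCB} algorithm of Contal, Malherbe and Vayatis uses covering numbers to weigh
the posterior deviation of a Gaussian process against its posterior mean.
We determine how far any such calibration can go.
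For each $p\in(0,2)$ we construct a prior with metric entropy $\cO(\epsilon^{-p})$ on which every
policy that queries on the Pareto front of mean and deviation has regret
$\Omega(n(\log n)^{1/2-1/p})$. This is the rate given by chaining.
On the same prior, Thompson sampling has regret $\tilde\cO(n^{1/2+p/(p+2)})$.
We then find the worst-case price of the restriction to this front.
Over priors with bounded expected maximum, $n$ restricted queries are worth $\Theta(\log^2 n)$
unrestricted ones.
The matching policy uses the bonus $\sigma_t(x)\sqrt{\log t}$ and computes no cover.
Its regret is sublinear for every continuous Gaussian process, which is not true of
\textsc{Chaining-UCB}.
\end{abstract}

\section{Introduction}
Many algorithms for Bayesian optimization score a point by two numbers, the posterior mean and the
posterior deviation of the unknown function at that point.
They differ in the way they trade one against the other.
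In \textsc{GP-UCB} \cite{srinivas} the tradeoff comes from a union bound over a discretization.
Contal, Malherbe and Vayatis \cite{cmv} derive it from the posterior covering numbers, so that a
single algorithm, \textsc{Chaining-UCB}, applies to any kernel and any search space.
Later works use generic chaining \cite{cv}, adaptive partitions \cite{shekhar} or sharper
exploration coefficients \cite{pw}.
For the usual smooth kernels, regret $\tilde\cO(\sqrt n)$ is now known \cite{scarlett,iwazaki}.
For spaces whose metric entropy grows like a power of $1/\epsilon$, however, the bound of \cite{cmv}
is linear up to a power of $\log n$.
One may hope that a better calibration would do much better, at least on those priors that are easy
to optimize.

The lower bounds we know do not settle this.
Those of \cite{grunewalder,scarlett,ma} apply to all policies, so they describe hard problems and do
not separate one kind of policy from another.
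The suboptimality of \textsc{GP-UCB} shown in \cite{wang} concerns a fixed function in a reproducing
kernel Hilbert space.
The examples of \cite{lattimore,ids} rely on informative suboptimal actions, and they defeat
Thompson sampling as well.
Osband and Van Roy \cite{osband} explain how common confidence sets lose polynomial factors in the
size of the problem against posterior sampling.

This paper makes two contributions.
We first build a fixed, correctly specified prior on which no calibration improves the rate of
\cite{cmv}, although Thompson sampling reaches the same accuracy with exponentially fewer queries.
To our knowledge, no separation of this size was known for the whole class of such policies.
We then show that in the worst case the class needs $\exp(\Theta(\sqrt m))$ queries to match $m$
queries of an unrestricted policy.
The upper bound rests on a new estimate of the amount of exploration done by \textsc{GP-UCB}, which
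involves neither covering numbers nor information gain.
Section~\ref{sec:policies} defines the class of policies.
Section~\ref{sec:main} states and discusses the results.
Section~\ref{sec:practice} returns to \textsc{Chaining-UCB} on fine discretizations.
The proofs are in the appendices.

\section{Mean-variance policies}
\label{sec:policies}

\paragraph{Framework.}
Let $\cX$ be a compact metric space, possibly finite.
Let $f$ be a centered Gaussian process (GP) on $\cX$ with continuous paths and known kernel $k\le1$.
At round $t$ a policy, possibly randomized, chooses $x_t$ and observes $f(x_t)$ plus an independent
$\cN(0,\eta^2)$ noise, where $\eta>0$.
We write $\mu_t$, $k_t$ and $\sigma_t$ for the posterior mean, kernel and deviation before round $t$.
Maximizers are always selected measurably.
Let $d(x,x')^2=\E(f(x)-f(x'))^2$, and let $N(\epsilon)$ be the least number of closed $d$-balls of
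radius $\epsilon$ that cover $\cX$. We set
\[
W=\E\max_{\cX}f,\qquad
R_n=\sum_{t\le n}\big(\max_\cX f-f(x_t)\big),\qquad
S_n=\max_\cX f-\max_{t\le n}f(x_t)\le \frac{R_n}n .
\]
We use two benchmarks,
\[
S^\star(m)=\inf\E\big[\max_\cX f-f(\hat z)\big]
\quad\text{and}\quad
D(M)=\inf_{T\subseteq\cX,\ 1\le|T|\le M}\E\big[\max_\cX f-\max_Tf\big].
\]
The first infimum is over all policies that make $m$ queries and then recommend a point $\hat z$.
The second quantity is the error of the best discretization with $M$ points.

\paragraph{The class of all calibrations.}
The \textsc{Chaining-UCB} algorithm computes covers $T_i$ of a finite $\cX$ at the radii
$\epsilon_i=2^{1-i}$ for the posterior pseudo-distance. Given $\delta\in(0,1)$, it maximizes
\begin{equation}\label{eq:chain}
\mu_t(x)+\sum_{i:\ \min\sigma_t\le\epsilon_i<\sigma_t(x)}H_i,\qquad
H_i=\epsilon_i\sqrt{2\log\big((|T_i|+1)\,i^2t^2\pi^4/(36\delta)\big)} .
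\end{equation}
This score depends on $x$ only through $\mu_t(x)$ and $\sigma_t(x)$, and it is monotone in both.
We keep only that property.

\begin{definition}
A point $x$ is \emph{dominated} at round $t$ if some $x'\in\cX$ satisfies both
$\mu_t(x')>\mu_t(x)$ and $\sigma_t(x')>\sigma_t(x)$.
A \emph{mean-variance policy} is a policy that almost surely never queries a dominated point.
\end{definition}

Such a policy may choose among the undominated points using the kernel, the whole history, the
horizon and unlimited computation.
The class contains every maximizer of $\mu_t+B_t(\sigma_t)$ with $B_t$ nondecreasing, whatever the
tie-breaking rule.
It therefore contains \textsc{Chaining-UCB} with any constants, and \textsc{GP-UCB} with any
deterministic, random or data-dependent schedule.
It also contains expected improvement, probability of improvement over a target at least
$\max\mu_t$, and uncertainty sampling.
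The description of acquisition rules by the Pareto front of $(\mu_t,\sigma_t)$ is taken from
\cite{death}.

Algorithm~\ref{alg:log} belongs to the class.
Thompson sampling, which queries the maximizer of an independent draw from the posterior, does not
in general.
Neither do policies that restrict their queries to a subset of $\cX$, such as that of \cite{cv}.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{Log-UCB}$(\cX,k,\eta)$}\label{alg:log}
\For{$t=1,2,\dots$}{
  \eIf{$t$ is a perfect square}
  {query $x_t\in\argmax_{x\in\cX}\sigma_t(x)$\;}
  {query $x_t\in\argmax_{x\in\cX}\ \mu_t(x)+\sigma_t(x)\sqrt{\log t}$\;}
}
\end{algorithm}

\section{Main results}
\label{sec:main}

\paragraph{A lower bound on the regret.}
When $\log N(\epsilon)=\cO(\epsilon^{-p})$ with $p<2$, the bound in Theorem~1 of \cite{cmv} gives
$R_n=\cO(n(\log n)^{1/2-1/p})$ (see Appendix~\ref{sec:cor}).
No mean-variance policy improves this rate, even on a prior for which a polynomial rate is possible.

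\begin{theorem}\label{thm:lower}
Let $p\in(0,2)$ and $\eta>0$.
There are a compact $\cX$, a centered GP on $\cX$ with continuous paths and $k\le1$, and constants
$c,C>0$ depending only on $p$ and $\eta$, such that $\log N(\epsilon)\le C\epsilon^{-p}$ for all
$\epsilon>0$ and the following holds for all $n\ge2$.
\begin{enumerate}
\item[(i)] Every mean-variance policy satisfies, with probability at least $1/14$,
\[R_n/n\ \ge\ S_n\ \ge\ c\,(\log n)^{\frac12-\frac1p}.\]
\item[(ii)] Thompson sampling satisfies $\E R_n\le C\,n^{\frac12+\frac p{p+2}}\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

For $p=2/3$ the two cumulative regrets are $\Omega(n/\log n)$ and $\tilde\cO(n^{3/4})$.
As $p\to0$ the exponent of Thompson sampling tends to $1/2$, while that of every mean-variance policy
stays equal to $1$.
The construction has finite truncations, as required in \cite{cmv}.
At each horizon the same bounds hold on all sufficiently large truncations.

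The obstruction is that $\mu_t(x)$ and $\sigma_t(x)$ say nothing about the family to which $x$
belongs.
Consider a random linear function on the cube $\{\pm1\}^\ell$, with deviation $\rho$ at each vertex.
Its maximum is of order $\rho\sqrt\ell$, and only $\ell$ coefficients have to be learned.
Now add $e^{\kappa\ell}$ independent decoys with deviation $2\rho$.
For small $\kappa$ the best decoy is far below the best vertex, so Thompson sampling ignores the
decoys.
Yet each unvisited decoy looks better than each vertex, and a mean-variance policy has to exhaust
them first.
The proof superposes such blocks at all scales.

\paragraph{A guarantee for arbitrary kernels.}
The next theorem limits how far mean-variance policies can fall behind.

\begin{theorem}\label{thm:upper}
There are universal constants $c,C>0$ such that, for every $\cX$, $k$, $\eta$ and $n$,
\textsc{Log-UCB} satisfies
\[
\E R_n\le\sum_{t=1}^n\min\big\{S^\star(m_t),\,D(t^{1/4})\big\}+C(1+W+\eta)\,n^{7/8},
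\qquad m_t=\Big\lfloor c\Big(\frac{\eta\log t}{W+\eta}\Big)^2\Big\rfloor .
\]
\end{theorem}

\begin{corollary}\label{cor}
For every GP with continuous paths, \textsc{Log-UCB} has $\E R_n=o(n)$.
If $\log N(\epsilon)=\cO(\epsilon^{-p})$ with $0<p<2$, then
$\E R_n=\cO(n(\log n)^{1/2-1/p})$.
\end{corollary}

On the prior of Theorem~\ref{thm:lower}, the best mean-variance policy thus has expected regret
$\Theta(n(\log n)^{1/2-1/p})$, and this rate is reached without computing covering numbers.
The benchmark horizon $\log^2t$ in Theorem~\ref{thm:upper} is optimal too.

\begin{theorem}\label{thm:sharp}
There is a universal $C$ with the following property.
For every $n\ge2$ there are a finite $\cX$ and a kernel $k\le1$ with $W\le C$ such that every
mean-variance policy has $\E R_n\ge n/56$, whereas for all $m\ge1$
\[S^\star(m)\le C(1+\eta)\frac{\log n}{\sqrt m}+\frac Cn .\]
\end{theorem}

If $m_t/\log^2t\to\infty$, these priors have $\sum_{t\le n}S^\star(m_t)=o(n)$.
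Hence no mean-variance policy satisfies Theorem~\ref{thm:upper} with such a sequence $m_t$, even
with a constant factor in front of the sum and any $o(n)$ in place of $n^{7/8}$.

\paragraph{How much does \textsc{GP-UCB} explore?}
The usual analysis bounds $\sum_t\sigma_t(x_t)$ for the worst possible sequence of queries.
If only $W$ is bounded, this sum can be of order $n/\sqrt{\log n}$, and the resulting regret bound is
linear.
Theorem~\ref{thm:upper} uses the fact that the actual queries behave much better.

\begin{proposition}\label{prop:ratchet}
Let $0\le b_1\le\dots\le b_n$ and $\cT\subseteq\{1,\dots,n\}$ be deterministic.
Consider any policy for which $x_t$ maximizes $\mu_t+b_t\sigma_t$ at every $t\in\cT$.
Then, with a universal constant $C$,
\[
\E\sum_{t\in\cT}\sigma_t(x_t)^3\le C(1+\eta^2)(1+W)(1+b_n)^5\,e^{b_n^2/2}.
\]
\end{proposition}

After a query, the score of the queried point has a small chance of rising and never coming back,
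whatever is queried later.
Each such event permanently raises the maximal score, which has little room to grow.
A related event, that an empirical mean never falls below a threshold, is used in \cite{bayati} to
study the greedy policy with many independent arms.
Here the correlations are arbitrary.

\section{Practical considerations}
\label{sec:practice}

\paragraph{Fine discretizations.}
A main goal of \cite{cmv} is to make the regret insensitive to the refinement of the discretization.
Their bound achieves this when Dudley's entropy integral is finite.
Continuity of the paths is a weaker condition, and under it the algorithm itself can fail.

\begin{proposition}\label{prop:linear}
There is a GP with continuous paths and $W>0$ on a compact $\cX$, and there are finite sets
$\cX_1\subset\cX_2\subset\cdots$ with dense union, with the following property.
When the algorithms are run on $\cX_J$, as $n\to\infty$ and uniformly in $J\ge\log_2n$,
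\[
\E R_n/n\to W\ \text{ for \textsc{Chaining-UCB}},\qquad
\E R_n/n\to0\ \text{ for \textsc{Log-UCB}} .
\]
\end{proposition}

\paragraph{Scope of the results.}
Our priors are built for the purpose, and they are not stationary.
They say nothing against \textsc{Chaining-UCB} for the squared exponential kernel, where Corollary~1
of \cite{cmv} is much stronger than Theorem~\ref{thm:upper}.
We have not optimized the exponent $7/8$.
We do not know whether a separation as in Theorem~\ref{thm:lower} is possible with a stationary
kernel.

\paragraph{Conclusion.}
On spaces of large entropy, chaining already gives the best worst-case rate that a tradeoff between
mean and deviation can offer, and that rate can be exponentially slower than necessary.
To do better, a policy has to distinguish points by more than their marginal distributions.
Posterior sampling does so.
Bonuses based on a pointwise complexity, such as the envelopes of \cite{xu}, are another candidate.

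\newpage
\appendix

\section{Standard tools}
We write $\E_t$ and $\Var_t$ for moments given the history before round $t$.
The constants $c,C$ may change from line to line.
Facts (G1)--(G3) can be found in Chapter~2 of \cite{gine}, and (G4) in Lemmas 5.3 and 5.4 of
\cite{srinivas}.
\begin{enumerate}
\item[(G1)] A $\lambda$-Lipschitz function $F$ of a standard Gaussian vector has
$\Var F\le\lambda^2$ and $\Pr[F\le\E F-u]\le e^{-u^2/(2\lambda^2)}$ for $u\ge0$.
The maximum of $M$ centered Gaussians of variance at most $1$ has mean at most $\sqrt{2\log M}$.
For $Z\sim\cN(0,1)$ and $b\ge0$, $\E(Z-b)_+\le e^{-b^2/2}$.
\item[(G2)] (Sudakov) $\epsilon\sqrt{\log N(\epsilon)}\le C_0W$, with $C_0$ universal.
\item[(G3)] (Dudley)
$\E\sup_{d(x,x')\le\epsilon}|f(x)-f(x')|\le C\int_0^\epsilon\sqrt{\log(2N(r))}\,dr$.
\item[(G4)] For any queries with Gram matrix $K$,
$\sum_t\sigma_t(x_t)^2\le\log\det(I+\eta^{-2}K)/\log(1+\eta^{-2})$.
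\end{enumerate}
The posterior given adaptive queries is the same as if those queries had been fixed in advance.
In particular, if $r\ge1$ earlier queries lie within distance $2\epsilon$ of $x$, predicting $f(x)$
by the average of their observations shows that
\begin{equation}\label{eq:count}
\sigma_t(x)^2\le4\epsilon^2+\eta^2/r .
\end{equation}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sharp}}

\subsection{Cubes hidden behind decoys}
Let $\cL$ be a set of powers of two, all at least $1024$, which we call levels.
For $\ell\in\cL$ fix a number $0<\rho_\ell\le\ell^{-1/2}$ and an integer
$1\le M_\ell\le e^{\ell/128}$. Put $h_\ell=\rho_\ell\sqrt\ell\le1$.
The alphabet $A_\ell$ consists of the \emph{vertices} $v\in\{\pm1\}^\ell$ and the \emph{decoys}
$(i,\tau)\in\{1,\dots,M_\ell\}\times\{\pm1\}$. Note that $|A_\ell|\le e^\ell$.
The search space is made of two copies of the product of the alphabets:
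\[\cX=\{\pm1\}\times\prod_{\ell\in\cL}A_\ell .\]
Take independent standard Gaussians $\gamma\in\mathbb R$, $g^s_\ell\in\mathbb R^\ell$ and
$\xi^s_{\ell,i}\in\mathbb R$, where $s=\pm1$, $\ell\in\cL$ and $i\le M_\ell$. Define
\[
f(s,a)=\frac{s\gamma}2+\sum_{\ell\in\cL}f^s_\ell(a_\ell),\qquad
f^s_\ell(v)=\frac{\rho_\ell}{\sqrt\ell}\langle v,g^s_\ell\rangle,\qquad
f^s_\ell(i,\tau)=2\rho_\ell\,\xi^s_{\ell,i}+\tau\rho_\ell^2\,\gamma .
\]
The term $\tau\rho_\ell^2\gamma$ makes domination strict.
The second copy deals with the first round, at which no point is dominated.

Since $\sum_\ell\rho_\ell^2\le1/512$, we have $k\le1$, and the coefficient of $\gamma$ in $f(x)$ never
vanishes.
Let $G_\ell=\max_{s,a}|f^s_\ell(a)|$. By (G1),
\begin{equation}\label{eq:G}
\|G_\ell\|_{L^2}\le Ch_\ell .
\end{equation}
We will have $\sum_\ell h_\ell<\infty$.
The series defining $f$ then converges uniformly almost surely, so $f$ is continuous on the compact
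product space $\cX$. Moreover $\max|f|\in L^2$.

The best vertex and the best decoy of a level have the values
\[
Y^s_\ell=\rho_\ell\|g^s_\ell\|_1/\sqrt\ell
\qquad\text{and}\qquad
Z^s_\ell=2\rho_\ell\max_i\xi^s_{\ell,i}+\rho_\ell^2|\gamma| .
\]
The variable $(Y^s_\ell-Z^s_\ell)/h_\ell$ has mean at least $\sqrt{2/\pi}-1/4-1/\ell\ge1/2$.
It is a $\sqrt{6/\ell}$-Lipschitz function of the Gaussians. Hence (G1) gives
\begin{equation}\label{eq:gap}
\Pr\big[Y^s_\ell-Z^s_\ell<h_\ell/4\big]\le e^{-\ell/192}.
\end{equation}

\begin{lemma}\label{lem:block}
For every mean-variance policy, every $\ell\in\cL$ and every $n\le M_\ell$, we have
$\Pr[S_n\ge h_\ell/4]\ge1/14$.
\end{lemma}

\begin{proof}
Let $s$ be the copy that does not contain $x_1$. It is independent of the Gaussians defining $f$.

Almost surely $\E_t\gamma\ne0$ for all $t\ge2$.
Indeed, $\E_2\gamma$ is a nonzero multiple of the first observation.
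Given the past and the query, each later increment of $\E_t\gamma$ is either zero or a nondegenerate
Gaussian.

We show by induction on $t\le M_\ell$ that $x_t$ is not a point of copy $s$ with a vertex at level
$\ell$. This holds for $t=1$.
Let $2\le t\le M_\ell$, and let $x$ be such a point, with vertex $v$.
By the induction hypothesis, $g^s_\ell$ has entered no observation.
Since $t-1<M_\ell$, some $\xi^s_{\ell,i}$ has entered none either.
Under the posterior these variables are still standard Gaussians, independent of all the others.
Put $V=f(x)-f^s_\ell(v)$. Then
\[\mu_t(x)=\E_tV,\qquad\sigma_t(x)^2=\Var_tV+\rho_\ell^2 .\]
Let $x'$ be obtained from $x$ by replacing $v$ with $(i,\tau)$, where $\tau$ is the sign of
$\E_t\gamma$.
Both $V$ and $\gamma$ have posterior variance at most $1$, so
\begin{align*}
\mu_t(x')&=\mu_t(x)+\rho_\ell^2|\E_t\gamma|>\mu_t(x),\\
\sigma_t(x')^2&=\Var_t(V+\tau\rho_\ell^2\gamma)+4\rho_\ell^2
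\ge\Var_tV+2\rho_\ell^2>\sigma_t(x)^2 .
\end{align*}
Thus $x$ is dominated, which completes the induction.

Let $F^{\pm}=\sum_{\ell'}\max(Y^\pm_{\ell'},Z^\pm_{\ell'})$.
The maximum of $f$ on the copy $\pm1$ is $\pm\gamma/2+F^\pm$.
Given $\gamma$, the variables $F^+$ and $F^-$ are independent and identically distributed.
By \eqref{eq:gap}, the event
\[s\gamma\ge1,\qquad F^s\ge F^{-s},\qquad Y^s_\ell-Z^s_\ell\ge h_\ell/4\]
therefore has probability at least $\frac12\Pr[\gamma\ge1]-e^{-1024/192}>1/14$.
On this event every point of copy $-s$ has regret at least $1$.
Every point of copy $s$ with a decoy at level $\ell$ has regret at least $h_\ell/4$.
Each of the first $M_\ell$ queries is of one of these two kinds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\cL$ contain all powers of two from $1024$ on, and take
\[\rho_\ell=\ell^{-1/p},\qquad h_\ell=\ell^{1/2-1/p},\qquad
M_\ell=\lfloor e^{\kappa\ell}\rfloor,\qquad\kappa=p/2000 .\]
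The finite truncations keep only the levels below some threshold.
The proof applies to them without change, provided that they keep the level chosen in part (i).

\paragraph{Covering numbers.}
Let $L\ge1$. Two points of the same copy that agree at all levels $\ell\le L$ are at distance at most
$\sum_{\ell>L}6\rho_\ell\le CL^{-1/p}$.
This splits $\cX$ into at most $2e^{2L}$ classes.
Since $\cX$ has diameter at most $2$, we get $\log N(\epsilon)\le C\epsilon^{-p}$ for all $\epsilon$.

\paragraph{Part (i).}
Apply Lemma~\ref{lem:block} to the smallest level $\ell\ge\kappa^{-1}\log n$.
It satisfies $M_\ell\ge n$ and $\ell\le C\log n$.

\paragraph{Part (ii).}
We follow the method of Russo and Van Roy \cite{russo}.
Let $x^\star$ be the maximizer of $f$.
Given the history, $x_t$ has the law of $x^\star$ and is independent of $f$.
The expected regret of round $t$ is therefore $r_t=\E[f(x^\star)-\mu_t(x^\star)]$.

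Set $L=n^{p/(p+2)}$, so that $nL^{-2/p}=L$.
Since $\E R_n\le2Wn$, we may assume that $n$ is large enough to have $L\ge384\log n$.
Let $\cX_0$ be the set of points that have a vertex at every level $\ell>384\log n$.
By \eqref{eq:gap},
\[\Pr[x^\star\notin\cX_0]\le2\sum_{\ell\in\cL,\ \ell>384\log n}e^{-\ell/192}\le4n^{-2}.\]
By the Cauchy--Schwarz inequality, this event contributes at most $C/n$ to $r_t$.

On $\cX_0$ write $f=u+w$, where $w$ collects the levels $\ell>L$.
The process $w$ involves only the vectors $g^s_\ell$ with $\ell>L$, so it is independent of $u$.
By \eqref{eq:G},
\begin{equation}\label{eq:w}
\E\max_{\cX_0}|w|\le CL^{1/2-1/p},\qquad\Var w(x)\le CL^{-2/p}.
\end{equation}
The family $\{u(x):x\in\cX_0\}$ has at most $2e^{2L}$ distinct members.
It spans a space of dimension at most
\[1+4L+2\sum_{\ell\in\cL,\ \ell\le384\log n}M_\ell\le CL,\]
because each of these $M_\ell$ is at most $n^{384\kappa}\le n^{p/5}$, while $L\ge n^{p/4}$.

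We apply (G1) to each member of this family, under the posterior:
\[\E\max_{x\in\cX_0}\Big(u(x)-\E_tu(x)-\sqrt{6L\Var_tu(x)}\Big)_+\le2e^{2L}e^{-3L}\le2/n .\]
By \eqref{eq:w} we have $\sqrt{\Var_tu(x)}\le\sigma_t(x)+CL^{-1/p}$ and
$\E\max_{\cX_0}|w-\E_tw|\le CL^{1/2-1/p}$.
Using again that $x_t$ and $x^\star$ have the same conditional law, we obtain
\begin{equation}\label{eq:rt}
r_t\le\sqrt{6L}\ \E\big[\sigma_t(x_t)\one_{x_t\in\cX_0}\big]+CL^{1/2-1/p}+C/n .
\end{equation}

Let $K=K_u+K_w$ be the Gram matrix of those among the first $n$ queries that lie in $\cX_0$.
The matrix $K_u$ has rank at most $CL$ and trace at most $n$.
Also $\tr K_w\le CnL^{-2/p}=CL$.
Discarding the other observations can only increase the posterior variances, so (G4) gives
\[
\sum_{t\le n}\sigma_t(x_t)^2\one_{x_t\in\cX_0}
\le C\big(\log\det(I+\eta^{-2}K_u)+\eta^{-2}\tr K_w\big)\le CL\log n .
\]
We sum \eqref{eq:rt} and apply the Cauchy--Schwarz inequality.
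Since $nL^{1/2-1/p}=L\sqrt n$, this gives $\E R_n\le CL\sqrt{n\log n}$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Take a single level, the smallest power of two $\ell\ge\max(1024,384\log n)$.
Let $\rho_\ell=\ell^{-1/2}$ and $M_\ell=n$.
Then $h_\ell=1$, and \eqref{eq:G} gives $W\le\|\max|f|\|_{L^2}\le C$.
Lemma~\ref{lem:block} gives $\E R_n\ge n/56$.

For $m<4\ell$ the bound on $S^\star(m)$ follows from $S^\star(m)\le W$.
Otherwise let $r=\lfloor m/(4\ell)\rfloor$.
In each copy, query $r$ times each row of an $\ell\times\ell$ Hadamard matrix, and $r$ times its
negative.
On the vertices of a copy, $f$ is an affine function with $\ell+1$ coefficients, and this design is
orthogonal.
Each least-squares coefficient therefore has a centered Gaussian error of variance
$\eta^2/(2\ell r)\le4\eta^2/m$.
The expected uniform error over the vertices of both copies is at most $4(\ell+1)\eta/\sqrt m$.
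Recommending the best estimated vertex loses at most twice this amount against the best vertex.
By \eqref{eq:gap}, the best vertex maximizes $f$ except with probability at most $2n^{-2}$.
By the Cauchy--Schwarz inequality, the exceptional event costs at most $C/n$.
It remains to note that $\ell\le C\log n$. \qed

\section{Proof of Proposition~\ref{prop:ratchet}}

\subsection{A Brownian estimate}
\begin{lemma}\label{lem:bm}
Let $B$ be a standard Brownian motion, $b\ge0$ and $0<q\le1$. With a universal $c>0$,
\[\E\Big(\min_{q\le\tau\le1}(B_\tau-b\tau)\Big)_+\ge c\,q\,(1+b)^{-4}e^{-b^2/2}.\]
\end{lemma}

\begin{proof}
By the Cameron--Martin formula, the left side equals
$e^{-b^2/2}\,\E[(\min_{[q,1]}B)_+e^{-bB_1}]$.
Put $\lambda=1/(1+b)$ and $a=\lambda\sqrt{q/2}$. Consider the event
\[B_{a^2}\in[2a,3a],\qquad B>a\text{ on }[a^2,1],\qquad B_1\le a+\lambda .\]
The first condition has a universal positive probability.
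Suppose it holds, and let $y=B_{a^2}-a\in[a,2a]$ and $T=1-a^2\in[\frac12,1]$.
By the reflection principle, the other two conditions have conditional probability
\[
\int_0^\lambda\frac{e^{-(z-y)^2/(2T)}}{\sqrt{2\pi T}}\big(1-e^{-2yz/T}\big)\,dz
\ge c\int_0^\lambda yz\,dz\ge\frac c2\,a\lambda^2 .
\]
On the event we have $\min_{[q,1]}B\ge a$ and $bB_1\le2$.
The expectation is thus at least $ca^2\lambda^2=cq\lambda^4/2$.
\end{proof}

\subsection{The future minimum of the maximal score}
Put $b_{n+1}=b_n$. For $t\le n+1$ define
\[U_t=\max_\cX(\mu_t+b_t\sigma_t),\qquad \underline U_t=\min_{t\le s\le n+1}U_s .\]
Since $\underline U_t=\min(U_t,\underline U_{t+1})$, we have
$\underline U_{t+1}-\underline U_t=(\underline U_{t+1}-U_t)_+$.
Jensen's inequality gives $\E U_{n+1}\le W+b_n$.
For a fixed point $x_0$, Doob's $L^2$ inequality gives
$\E\underline U_1\ge-\E\max_s|\mu_s(x_0)|\ge-2$. Hence
\begin{equation}\label{eq:tele}
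\sum_{t\le n}\E(\underline U_{t+1}-U_t)_+\le W+b_n+2 .
\end{equation}

Fix $t\in\cT$, and condition on the history and on $x=x_t$.
Write $b=b_t$ and $\sigma=\sigma_t(x)$, so that $U_t=\mu_t(x)+b\sigma$.
We may assume $\sigma>0$.
For $s\ge t$ let $\tau_s=1-\sigma_s(x)^2/\sigma^2$.
This sequence is nondecreasing in $[0,1]$, with $\tau_t=0$ and
$\tau_{t+1}=q:=\sigma^2/(\sigma^2+\eta^2)$.

Given the past and the query $x_s$, the number $\tau_{s+1}$ is known, and
$(\mu_{s+1}(x)-\mu_s(x))/\sigma$ has law $\cN(0,\tau_{s+1}-\tau_s)$.
Join the successive values by independent Brownian bridges of durations $\tau_{s+1}-\tau_s$, and
continue after $\tau_{n+1}$ with an independent Brownian motion.
Each piece is a Brownian path whose duration is fixed before it starts.
The result is therefore a standard Brownian motion $B$, and
\[\mu_s(x)=\mu_t(x)+\sigma B_{\tau_s}\qquad(t\le s\le n+1).\]
For $s>t$ we have $b_s\ge b$ and $\sigma_s(x)=\sigma\sqrt{1-\tau_s}\ge\sigma(1-\tau_s)$. Thus
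\[U_s\ge\mu_s(x)+b\sigma(1-\tau_s)=U_t+\sigma(B_{\tau_s}-b\tau_s),\qquad\tau_s\in[q,1].\]
We apply Lemma~\ref{lem:bm}, use $q\ge\sigma^2/(1+\eta^2)$, and remove the conditioning:
\[
\E(\underline U_{t+1}-U_t)_+\ge\frac{c\,e^{-b_n^2/2}}{(1+\eta^2)(1+b_n)^4}\ \E\,\sigma_t(x_t)^3 .
\]
Summing over $t\in\cT$ and comparing with \eqref{eq:tele} proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:upper}}
Let $b_t=\sqrt{\log t}$ and $U_t=\max_\cX(\mu_t+b_t\sigma_t)$.
Let $\cT$ be the set of rounds $t\le n$ that are not squares.
The other rounds cost at most $2W\sqrt n$ in total.
The expected regret of a round $t\in\cT$ is
\[W-\E\mu_t(x_t)=(W-\E U_t)+b_t\,\E\sigma_t(x_t).\]
By H\"older's inequality and Proposition~\ref{prop:ratchet},
\[
\sum_{t\in\cT}b_t\E\sigma_t(x_t)
\le Cb_n\,n^{2/3}\big((1+\eta^2)(1+W)(1+b_n)^5\sqrt n\big)^{1/3}\le C(1+W+\eta)\,n^{7/8}.
\]
It remains to prove that
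$W-\E U_t\le\min\{S^\star(m_t),D(t^{1/4})\}+2t^{-1/8}$.

\subsection{Comparison with a discretization}
For any finite $T\subseteq\cX$ we have
$\max_Tf\le U_t+\sum_{x\in T}(f(x)-\mu_t(x)-b_t\sigma_t(x))_+$.
By (G1), each term of the sum has mean at most $t^{-1/2}$.
Hence $W-\E U_t\le D(t^{1/4})+t^{-1/4}$.

\subsection{Comparison with an unrestricted policy}
We first bound $\bar\sigma_t=\max_\cX\sigma_t$ for $t\ge256$.
Let $\epsilon=2C_0(W+\eta)/\sqrt{\log t}$, so that $N(\epsilon)\le t^{1/4}$ by (G2).
At least $\sqrt t-1$ square rounds precede $t$.
Some ball of the cover therefore contains at least $t^{1/4}-1$ of their queries.
Apply \eqref{eq:count} to the last of these, with $r\ge t^{1/4}-2\ge t^{1/4}/2$.
That query maximized the variance, and variances do not increase with time. Thus
\[\bar\sigma_t^2\le4\epsilon^2+2\eta^2t^{-1/4}\le C_1(W+\eta)^2/\log t\]
with $C_1$ universal.
Take $c=\min\{1/(4C_1),1/32\}$ in the definition of $m_t$.
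Then $m_t=0$ for $t<256$, and for all $t$
\begin{equation}\label{eq:budget}
m_t\,\bar\sigma_t^2/\eta^2\le b_t^2/4 .
\end{equation}

Now run any policy on the same $f$, with fresh noise, for $m=m_t$ queries $z_1,\dots,z_m$.
Let $\hat z$ be its recommendation.
Condition on the history of \textsc{Log-UCB} before round $t$, and add the new observations one at a
time.
Let $k^{(i)}$ be the posterior kernel before the $i$-th one, so that $k^{(1)}=k_t$.
The final posterior mean is $\mu_t+\psi$, where
\[
\psi=\sum_{i\le m}\zeta_iv_i,\qquad
v_i=\frac{k^{(i)}(\cdot,z_i)}{\sqrt{k^{(i)}(z_i,z_i)+\eta^2}},
\]
and each $\zeta_i$ is $\cN(0,1)$ given the past and $z_i$.

We work in the reproducing kernel Hilbert space of $k_t$, which is separable.
Let $Q_i=\sum_{j\le i}v_j\otimes v_j$ and $Q=Q_m$.
The update of the kernel reads $k^{(i+1)}(\cdot,z)=(I-Q_i)k_t(\cdot,z)$.
Since $k^{(i+1)}$ is positive semidefinite, $0\preceq Q_i\preceq I$.
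It follows that $\|v_i\|\le\bar\sigma_t/\eta$, and \eqref{eq:budget} gives $\tr Q\le b_t^2/4$.

We now use the method of mixtures, as in \cite{abbasi}.
For each fixed $\theta$, successive conditioning gives
$\E\exp(\langle\theta,\psi\rangle-\frac12\langle\theta,Q\theta\rangle)=1$.
In finite dimension, integrating over a standard Gaussian $\theta$ yields
\[\E\Big[\det(I+Q)^{-1/2}\exp\big(\tfrac12\langle\psi,(I+Q)^{-1}\psi\rangle\big)\Big]=1 .\]
Since $Q\preceq I$ and $\det(I+Q)\le e^{\tr Q}$, we get $\E e^{\|\psi\|^2/4}\le e^{b_t^2/8}$.
In infinite dimension, apply this to the projections of the $v_i$ on increasing finite-dimensional
subspaces, and conclude by monotone convergence.
By Markov's inequality,
\[
\E(\|\psi\|-b_t)_+\le\int_{b_t}^\infty e^{b_t^2/8-r^2/4}\,dr\le\sqrt\pi\,e^{-b_t^2/8}\le2t^{-1/8}.
\]
Finally, $\psi(x)\le\sigma_t(x)\|\psi\|$ and $\sigma_t\le1$, so
\[\E f(\hat z)=\E\big[\mu_t(\hat z)+\psi(\hat z)\big]\le\E U_t+2t^{-1/8}.\]
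Taking the supremum over policies gives $W-\E U_t\le S^\star(m_t)+2t^{-1/8}$. \qed

\section{Proof of Corollary~\ref{cor}}
\label{sec:cor}
By continuity of the paths and monotone convergence along a dense sequence, $D(M)\to0$.
This gives the first claim.
Suppose that $\log N(\epsilon)\le A\epsilon^{-p}$.
Apply (G3) to a cover of radius $(A/\log M)^{1/p}$, which needs at most $M$ points.
This gives $D(M)=\cO((\log M)^{1/2-1/p})$.
Summing over $t$ in Theorem~\ref{thm:upper} gives the second claim. \qed

For comparison, under the same assumption and for fixed $\delta$, the bound in Theorem~1 of
\cite{cmv} on the regret of round $t\le n$ is $\cO(\sigma\sqrt{\log n}+\sigma^{1-p/2})$, where
$\sigma=\sigma_t(x_t)$.
Take $\epsilon=(2A/\log n)^{1/p}$.
By \eqref{eq:count}, we have $\sigma\le3\epsilon$ in all but $\sqrt n\lceil\eta^2/\epsilon^2\rceil$
rounds. This gives the rate quoted before Theorem~\ref{thm:lower}.

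\section{Proof of Proposition~\ref{prop:linear}}
For $j\ge1$ let $P_j$ be a set of $N_j=\lceil\exp(4^j/j)\rceil$ points.
Give its points $\cN(0,4^{-j})$ values, all values being independent.
Let $\cX_J=P_1\cup\dots\cup P_J$.
Let $\cX$ be the one-point compactification of $\bigcup_jP_j$, with $f=0$ at the added point.
By (G1), $\max_{P_j}|f|$ has mean $\cO(j^{-1/2})$ and standard deviation at most $2^{-j}$.
Hence $\Delta_J=\sup_{\cX\setminus\cX_J}|f|$ tends to $0$ almost surely and in $L^2$.
So $f$ is continuous, and $\E\max_{\cX_J}f\to W>0$.
For $J\ge L$, the discretization $\cX_L$ of $\cX_J$ has error at most $W-\E\max_{\cX_L}f$.
The claim on \textsc{Log-UCB} thus follows from Theorem~\ref{thm:upper}.

Now run \textsc{Chaining-UCB} on $\cX_J$, with $J\ge\log_2n$ and $n$ large.
Let $j_0=\lceil\log_2\log n\rceil$.
For $j_0\le j\le J$ we have $N_j\ge2n$, so at least $N_j/2$ points of $P_j$ are unvisited at any
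round $t\le n$.
Each of them is at posterior distance more than $2^{-j}$ from every other point.
Therefore $|T_{j+1}|\ge N_j/2$, whichever covers are used, and $H_{j+1}\ge j^{-1/2}$.

A point $x$ that has been queried at least $\sqrt n$ times has $\sigma_t(x)\le\eta n^{-1/4}$.
By \eqref{eq:chain}, the score of an unvisited point of $P_{j_0}$ exceeds the score of $x$ by at least
\[
\sum_{j>j_0:\ 2^{-j}\ge\eta n^{-1/4}}j^{-1/2}-\mu_t(x)\ \ge\ c\sqrt{\log n}-\E_t\max|f| .
\]
By Doob's maximal inequality, this is positive for all $t\le n$ outside an event $E_n$ of probability
$\cO(1/\sqrt{\log n})$.
Outside $E_n$, no point is queried more than $\sqrt n+1$ times.
For any fixed $L$ we deduce that
\[
\Big|\frac1n\,\E\sum_{t\le n}f(x_t)\Big|
\le\frac{\sqrt n+1}n\sum_{x\in\cX_L}\E|f(x)|+\E\Delta_L+\E\big[\one_{E_n}\max|f|\big].
\]
Let $n\to\infty$ and then $L\to\infty$.
The expected average reward tends to $0$ uniformly in $J$, so $\E R_n/n\to W$. \qed

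\end{document}
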